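\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\A}{\mathsf{A}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\SO}{\mathrm{SO}(3)}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Characterizing the Expressive Power of Hybrid Sequence Models via Layer Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hybrid language models interleave attention layers with recurrent layers, and their designers must choose both the number of layers of each kind and their order. Existing theory says little about order. It has been open whether alternating several times is more expressive than alternating once, and the standard argument that recurrence adds anything to deep attention assumes $\mathsf{TC}^0\neq\mathsf{NC}^1$. We compare all possible layer orders, unconditionally, for models of constant width and logarithmic precision over polynomial-size vocabularies. Write the \emph{pattern} of a model as a word with one $\A$ for each attention layer and one $\R$ for each run of recurrent layers. We prove that models with pattern $\tau$ can simulate all models with pattern $\sigma$ \emph{if and only if $\sigma$ is a subsequence of $\tau$}. The separating models mix tokens using only single-head softmax attention and Gated DeltaNet. The lower bound holds against arbitrary recurrent layers, arbitrary token-wise maps, and top-$\kappa$ or multi-hop retrieval from the KV cache. Consequently, no constant number of attention layers can replace recurrence, no amount of recurrence or retrieval can replace one attention layer, and every additional alternation increases expressive power. Our width lower bounds are superconstant rather than polynomial.
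\end{abstract}

\section{Introduction}

Attention and recurrence give a sequence model two different ways to use its context. An attention layer keeps a key--value (KV) cache, from which each token can retrieve what it needs. A recurrent layer keeps only a small state, but updates that state in order, one token after another. \emph{Hybrid architectures} use both, typically by repeating a block made of one attention layer and several recurrent layers~\cite{olmo}.

Attention layers are the expensive part of this design, so one would like to know when cheaper layers can do their work. Eitan, Yehudai and Maron~\cite{eym} study this question for a single block. They show that recurrence and top-$\kappa$ cache access do not suffice for composing two functions, whereas their multi-hop retrieval mechanism, \textsc{MuRA}, does. They suggest that stronger blocks could reduce the number of attention layers a model needs. In the other direction, Merrill et al.~\cite{olmo} show that hybrids with one alternation between layer types are stronger than transformers, assuming $\mathsf{TC}^0\neq\mathsf{NC}^1$. They leave open whether further alternations help. Both lines of work lead to one question: \emph{when can one arrangement of attention and recurrent layers simulate another?}

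We answer this question for every pair of arrangements. Our setting is that of the constructions in~\cite{eym}: on inputs of length $N$, models have constant depth and width, $O(\log N)$ bits of precision, and a vocabulary of size polynomial in $N$. A model can always imitate one whose layers appear among its own in the same order, by leaving the other layers idle. We prove that, apart from merging adjacent recurrent layers, this is the only general simulation.

The main difficulty is showing that many attention layers cannot replace a recurrent one. Communication arguments usually rely on a large amount of information having to cross some point of the input, and a recurrent layer sends only its state across any point. We use instead that attention combines tokens commutatively, while a recurrent layer can multiply rotations. We show that if certain rotations are unknown to later tokens after $t$ layers, then a long product of them remains unknown after one more attention layer. A product of products is again a product, so a single recurrent pass stays ahead of any constant number of attention layers. A second step, based on inner products, handles the opposite direction. The two steps preserve the same invariant and can therefore be combined in any order.

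Our contributions are as follows.
\begin{itemize}
\item \textbf{A complete comparison of layer patterns.} Expressive power is ordered exactly by the subsequence relation (Theorem~\ref{thm:main}). In particular, no two patterns are equivalent.
\item \textbf{A strict alternation hierarchy.} Each additional alternation adds power that no constant amount of extra depth or width recovers. This answers the question of~\cite{olmo} in the setting above.
\item \textbf{Neither layer type replaces the other.} Two Gated DeltaNet layers cannot be simulated by a transformer of any constant depth and width. Conversely, $L+1$ attention layers cannot be simulated by $L$ hybrid blocks, even with multi-hop retrieval.
\end{itemize}

\section{Hybrid Models: Layer Patterns and Their Expressivity}

We first define layers general enough to include the blocks of~\cite{eym}, and then state the characterization.

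\subsection{Hybrid Model Components and Structure}

Fix an integer $\lambda\geq1$, which does not grow with $N$. A \emph{word} is an element of $W=\{0,\dots,N^\lambda-1\}$. Between layers, each token holds one word, its \emph{state}. This accommodates any constant width at precision $O(\log N)$. All maps below are arbitrary and may depend on $N$ and on the position $i$.

\begin{definition}\label{def:attention}
An \emph{attention layer} $\A$ receives states $c_1,c_2,\dots$, which form its cache. Token $i$ makes $\lambda$ successive \emph{reads}. In each read it chooses a function $\phi:\mathbb N\times W\to W$ and one of the two quantities
\[
\sum_{j\leq i}\phi(j,c_j)\bmod N^\lambda,
\qquad\qquad
\max_{j\leq i}\phi(j,c_j),
\]
which it receives as the answer. Its choices may depend on $c_i$ and its earlier answers. Its new state is a function of $c_i$ and all its answers.
\end{definition}

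\begin{definition}\label{def:recurrent}
A \emph{recurrent layer} $\R$ has a fixed initial hidden state $h_0\in W$. It computes $h_i=f_i(h_{i-1},c_i)\in W$ and gives token $i$ the new state $g_i(h_i,c_i)$.
\end{definition}

Consecutive recurrent layers can be merged into one by increasing $\lambda$, which motivates the following convention.

\begin{definition}
A \emph{pattern} is a nonempty word over $\{\A,\R\}$ with no two consecutive letters $\R$. A \emph{$(\tau,\lambda)$-model} embeds each token and its position as a word, applies layers of types $\tau_1,\tau_2,\dots$ in order, and decodes its output from the final state of the last token. The class $\cH(\tau)$ consists of the families of functions on length-$N$ inputs, over vocabularies of size $N^{O(1)}$, that are computed for all large $N$ by $(\tau,\lambda)$-models with some fixed $\lambda$.
\end{definition}

Definition~\ref{def:attention} includes multi-head softmax attention in the finite-precision arithmetic of~\cite{eym}, together with hard attention, top-$\kappa$ retrieval and multi-hop retrieval. A stack of $L$ blocks of any of the kinds studied in~\cite{eym}, with constant parameters, therefore lies in $\cH(\R(\A\R)^L)$. Appendix~\ref{app:prelim} gives the details.

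Our constructions need much less. Call a model \emph{basic} if each $\A$ is a single softmax head and each $\R$ is two single-head Gated DeltaNet layers~\cite{gdn}, with token-wise maps between layers. A Gated DeltaNet head with scalar values outputs $\langle q_i,h_i\rangle$, where
\begin{equation}\label{eq:gdn}
h_i=\alpha_i\,(I-\beta_ik_ik_i^\top)\,h_{i-1}+\beta_iv_ik_i .
\end{equation}
The query $q_i$, unit key $k_i$, value $v_i$ and gates $\alpha_i\in[0,1]$, $\beta_i\in[0,2]$ are computed token-wise. The range of $\beta_i$ allows negative eigenvalues, as in~\cite{grazzi,olmo}. Following~\cite{sht,cpw}, we do not restrict token-wise maps to be small networks. Ours involve only arithmetic, fractional parts and trigonometric functions.

\subsection{The Expressive Power of Layer Patterns}

Recall that $\sigma$ is a \emph{subsequence} of $\tau$ if it can be obtained from $\tau$ by deleting letters.

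\begin{theorem}\label{thm:main}
For all patterns $\sigma$ and $\tau$,
\[
\cH(\sigma)\subseteq\cH(\tau)
\quad\Longleftrightarrow\quad
\sigma\text{ is a subsequence of }\tau .
\]
Moreover, for each $\sigma$ there is a basic model $\M_\sigma$ with pattern $\sigma$, constant width and $O(\log N)$ precision, whose function lies in $\cH(\tau)$ only if $\sigma$ is a subsequence of $\tau$.
\end{theorem}

The theorem is derived at the end of Section~\ref{sec:separating}. An \emph{alternation} of a pattern is a pair of adjacent unequal letters. Deleting letters never increases the number of alternations, so we obtain the following.

\begin{corollary}\label{cor:main}
The following hold for all $L\geq1$ and $a\geq0$.
\begin{enumerate}
\item $\M_{\R}$ is not in $\cH(\A^L)$.
\item $\M_{\A^{L+1}}$ is not in $\cH(\R(\A\R)^L)$.
\item If $\sigma$ is an alternating pattern with $a+2$ letters, then $\M_\sigma$ is not in $\cH(\tau)$ for any $\tau$ with at most $a$ alternations, whatever the length of $\tau$.
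\item $\M_{\A\R}$ is not in $\cH(\R\A^L)$, and $\M_{\R\A}$ is not in $\cH(\A^L\R)$.
\end{enumerate}
\end{corollary}

\paragraph{Remark.}
Quantitatively, we show that a simulation by the wrong pattern needs $\omega(\log N)$ bits per token. The hidden factor grows very slowly, because the length of our hard instances has Ackermann-type growth in the depth of $\tau$. In contrast, \cite{eym,cpw,ye} prove polynomial lower bounds for models with too few attention layers, which is the situation of item~2. Those results do not address items 1, 3 and 4, where the simulating model may have any constant number of attention layers.

\section{Separating Patterns with Inner Products and Rotations}
\label{sec:separating}

Fix a pattern $\sigma=\sigma_1\cdots\sigma_m$. We define a task that has one level of nesting for each letter of $\sigma$, show that a basic model solves it, and then show that each level forces a layer of the corresponding type.

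\subsection{The Separating Task}

We identify $\T=\mathbb R/\mathbb Z$ with $[0,1)$. For $z\in[0,1)$ and $j\geq1$, define $Q_j(z)\in\SO$ as follows. If $j\equiv2\pmod3$, it is the rotation by $\arccos(1-2z)$ about the first axis. Otherwise it is the rotation by $2\pi z$ about the third axis. Thus $Q_3(z_3)Q_2(z_2)Q_1(z_1)$ is a rotation written in Euler angles.

\begin{definition}\label{def:expression}
An \emph{expression} is a string of tokens, each carrying a number in $[0,1)$. It has a \emph{value} in $[0,1)$. An expression of level $0$ is one token, and its value is its number. For $\ell\geq1$, let $P_1,P_2,\dots$ be expressions of level $\ell-1$, of any lengths, with values $z_1,z_2,\dots$.
\begin{itemize}
\item If $\sigma_\ell=\A$, an expression of level $\ell$ is $P_1\cdots P_k$ followed by $k$ \emph{multiplier} tokens with numbers $x_1,\dots,x_k$. Its value is $\sum_jz_jx_j\bmod1$.
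\item If $\sigma_\ell=\R$, an expression of level $\ell$ is a \emph{start} token, then $P_1,\dots,P_{3k}$ with two \emph{helper} tokens after each, then an \emph{end} token. These new tokens carry the number $0$. The value is $(1+g_{33})/2\bmod1$, where $g=Q_{3k}(z_{3k})\cdots Q_1(z_1)$.
\end{itemize}
\end{definition}

If $\sigma_m=\R$, an \emph{instance} of the task is an expression of level $m$, and the \emph{answer} is its value. If $\sigma_m=\A$, an instance consists of $k$ expressions of level $m-1$ and a query token naming some $j\in[k]$, and the answer is the value of the $j$-th expression.

The \emph{shape} of an instance is its nesting structure. A \emph{random instance} of a given shape has independent uniform numbers on its level-$0$ and multiplier tokens, and a uniform query if there is one. An instance is presented to a model by padding it on the left to length $N$, rounding its numbers down to multiples of $1/N$, and tagging each token with its role in the shape. The tags are listed in Appendix~\ref{app:upper}, and the resulting vocabulary has size $O(N^4)$.

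\begin{theorem}\label{thm:upper}
There is a basic model $\M_\sigma$ with pattern $\sigma$, constant width and $O(\log N)$ precision such that, for every fixed shape, its output on a random instance is within $N^{-1/2}$ of the answer with probability $1-o(1)$ as $N\to\infty$.
\end{theorem}

\begin{proof}[Proof sketch]
The $\ell$-th letter evaluates level $\ell$. In an attention layer, each multiplier collects the value of its subexpression and multiplies it by its own number. In a recurrent stage, the first layer collects these values by running sums. The second applies each rotation as two reflections, one at each helper. See Appendix~\ref{app:upper} for the full proof.
\end{proof}

\subsection{Hiding a Value from Later Tokens}

For the lower bound, fix $\lambda$ and a word $\tau$ of length $L$. Here ``model'' means a $(\tau,\lambda)$-model whose tokens are real numbers in $[0,1)$, with any measurable position-dependent embedding into $W$, run on strings of any length. Once the shape is fixed, rounding and tags can be absorbed into this embedding.

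A \emph{source} $(P,z)$ is a random string $P$ of fixed length together with a \emph{secret} $z=z(P)$ in a probability space $(\Omega,\mu)$. Sources do not depend on $N$, and $\Omega$ will always be $\T^k$ or $\SO$ with Haar measure. A \emph{probe} $U$ is a nonempty list of nonempty strings $U_1,U_2,\dots$, regarded as alternative continuations of the input. Its \emph{size} is their total length. For a string $X$, the \emph{view} $V_t(X;U)$ lists, for each $i$, the states after layers $0,\dots,t$ of the tokens of $U_i$ on input $XU_i$. Layer $0$ is the embedding.

Informally, a secret is hidden if no small probe can distinguish it from a value that remains spread out even when all of $P$ is known.

\begin{definition}\label{def:hidden}
A source $(P,z)$ is \emph{$(t,s)$-hidden} if, for all large enough $N$ and all $D\geq N^{1/s}$, there is a measurable kernel $K(P,g)$ with $|K|\leq D$ that has the following property. For every model, every string $X$, every probe $U$ of size at most $s$, and every measurable complex function $H$ with $|H|\leq1$,
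\begin{equation}\label{eq:hidden}
\Bigl|\,\E_P\,H(z,V)-\E_P\int K(P,g)\,H(g,V)\,d\mu(g)\Bigr|\leq D^{-s},
\qquad V=V_t(XP;U).
\end{equation}
A class of sources is \emph{hidden through layer $t$} if it contains a $(t,s)$-hidden source for every integer $s\geq1$.
\end{definition}

It is important that one kernel serves all probes. The next two lemmas advance this invariant through the layers of $\tau$. In both, $(P_1,z_1),\dots,(P_k,z_k)$ range over independent sources from $\cC$, and $k$ ranges over the positive integers.

\begin{lemma}\label{lem:inner}
Let $\cC$ be a class of $\T$-valued sources hidden through layer $t$, and let $t'$ be the first attention layer after $t$. Then the class of sources
\[
\Bigl(P_1\cdots P_k\,x_1\cdots x_k,\ \ \textstyle\sum_jz_jx_j\bmod1\Bigr),
\]
where the $x_j$ are fresh uniform tokens, is hidden through layer $t'$.
\end{lemma}

\begin{lemma}\label{lem:product}
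Let $\cC$ be a class of $\SO$-valued sources hidden through layer $t$, and suppose that layer $t+1$ is an attention layer. Then the class of sources $(P_1\cdots P_k,\ z_k\cdots z_1)$ is hidden through layer $t+1$.
\end{lemma}

\begin{proof}[Proof sketch]
For both lemmas it suffices to show that the high-frequency Fourier coefficients of the new secret decay rapidly, jointly with each value of the view.

For Lemma~\ref{lem:inner}, we fix the few words that pass from $P_1\cdots P_k$ through the recurrent layers and into the probe's reads. What remains is the correlation of an inner product with a product of two functions, which we bound by Cauchy--Schwarz and Plancherel.

For Lemma~\ref{lem:product}, the event that a sum or maximum takes a given value is a combination of products with one scalar factor per token. We integrate out $P_k,\dots,P_1$ in turn against an irreducible representation of dimension $r$. The factors belonging to later sources depend on $P_j$, but only through views from which $z_j$ is hidden. Schur orthogonality then gains a factor $r^{-1/4}$ for each source. The cost of enumerating the probe's answers does not depend on $k$, so a large $k$ overcomes it. Full proofs are in Appendices~\ref{app:inner} and~\ref{app:product}.
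\end{proof}

\begin{theorem}\label{thm:lower}
Suppose that $\sigma$ is not a subsequence of $\tau$. For every $\lambda$ and $\eps\in(0,1)$ there is a shape such that, for all large enough $N$, every $(\tau,\lambda)$-model comes within $N^{-\eps}$ of the answer on a random instance with probability at most $\eps$.
\end{theorem}

\begin{proof}[Proof sketch]
Match the letters of $\sigma$ greedily to layers of $\tau$. A level of type $\A$ keeps its value hidden through the next attention layer, by Lemma~\ref{lem:inner}. A level of type $\R$ keeps it hidden until the next recurrent layer, by repeated use of Lemma~\ref{lem:product}. Since the matching fails, the model runs out of layers. The full proof is in Appendix~\ref{app:lower}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\sigma$ is a subsequence of $\tau$, let the unmatched layers of $\tau$ act as the identity. Otherwise, a $(\tau,\lambda)$-model computing the function of $\M_\sigma$ would, by Theorem~\ref{thm:upper}, contradict Theorem~\ref{thm:lower} with $\eps=1/2$.
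\end{proof}

\section{Related Work}

\paragraph{Expressivity of hybrid models.}
The two closest works are those of Eitan et al.~\cite{eym}, whose setting and retrieval mechanisms we adopt, and Merrill et al.~\cite{olmo}, who pose the alternation question. Chen, Peng and Wu~\cite{cpw} prove polynomial lower bounds for multi-layer causal transformers. We borrow their idea of arranging the input in segments of rapidly decreasing length. Ye et al.~\cite{ye} extend their method to hybrids, and show that many linear-attention layers do not compensate for missing full-attention layers. Xie et al.~\cite{xie} prove lower bounds for repeated reading of one cache of uncontextualized tokens.

\paragraph{Recurrence and state tracking.}
Log-precision transformers and common state-space models lie in $\mathsf{TC}^0$, so they cannot track non-solvable groups unless $\mathsf{TC}^0=\mathsf{NC}^1$~\cite{parallelism,illusion}. That conditional statement covers polynomial width and fixed vocabularies, which ours does not. Bhattamishra et al.~\cite{bhattamishra} and Kozachinskiy et al.~\cite{indexing} give unconditional separations in both directions, in which the advantage of recurrence is over one-layer transformers. The use of DeltaNet reflections to multiply group elements is due to Grazzi et al.~\cite{grazzi}.

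\paragraph{Proof techniques.}
Duplicating part of the input by Cauchy--Schwarz is the method of Babai, Nisan and Szegedy~\cite{bns}. Obtaining mixing from high-dimensional representations follows Gowers~\cite{gowers}, and Gowers and Viola~\cite{gv} prove communication lower bounds for group products. Definition~\ref{def:hidden} is modeled on pseudoentropy~\cite{hill}, with probes in the role of distinguishers.

\section{Conclusion}

At constant width and logarithmic precision, one layer pattern can simulate another exactly when it contains it as a subsequence. The number of attention layers, the number of recurrent stages and their order are thus separate resources, and richer retrieval from the cache does not change the comparison. Two extensions remain open: separations at polynomial or even polylogarithmic width, and separations over a fixed vocabulary. Our argument gives neither. It needs the amount of input carried by a token to be a constant fraction of the size of that token's state.

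\begin{thebibliography}{99}
\bibitem{bns} L.~Babai, N.~Nisan and M.~Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. \emph{J. Comput. Syst. Sci.}, 1992.
\bibitem{bhattamishra} S.~Bhattamishra, M.~Hahn, P.~Blunsom and V.~Kanade. Separations in the representational capabilities of transformers and recurrent architectures. arXiv:2406.09347, 2024.
\bibitem{cpw} L.~Chen, B.~Peng and H.~Wu. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975, 2024.
\bibitem{eym} Y.~Eitan, G.~Yehudai and H.~Maron. Improving the expressive power of hybrid sequence models via multi-hop retrieval. arXiv:2610.25250, 2026.
\bibitem{folland} G.~B.~Folland. \emph{A Course in Abstract Harmonic Analysis}. CRC Press, 1995.
\bibitem{gowers} W.~T.~Gowers. Quasirandom groups. \emph{Combin. Probab. Comput.}, 2008.
\bibitem{gv} W.~T.~Gowers and E.~Viola. Interleaved group products. \emph{SIAM J. Comput.}, 2019.
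\bibitem{grazzi} R.~Grazzi et al. Unlocking state-tracking in linear RNNs through negative eigenvalues. \emph{ICLR}, 2025.
\bibitem{hill} J.~H{\aa}stad, R.~Impagliazzo, L.~Levin and M.~Luby. A pseudorandom generator from any one-way function. \emph{SIAM J. Comput.}, 1999.
\bibitem{indexing} A.~Kozachinskiy, V.~Opazo and F.~Urrutia. Indexing: the beginning and the end. arXiv:2607.22361, 2026.
\bibitem{olmo} W.~Merrill et al. Olmo Hybrid: From theory to practice and back. arXiv:2604.03444, 2026.
\bibitem{illusion} W.~Merrill, J.~Petty and A.~Sabharwal. The illusion of state in state-space models. \emph{ICML}, 2024.
\bibitem{parallelism} W.~Merrill and A.~Sabharwal. The parallelism tradeoff: Limitations of log-precision transformers. \emph{TACL}, 2023.
\bibitem{sht} C.~Sanford, D.~Hsu and M.~Telgarsky. Transformers, parallel computation, and logarithmic depth. arXiv:2402.09268, 2024.
\bibitem{xie} Q.~Xie et al. Expressivity gains and frozen-KV bottlenecks in looped transformers. arXiv:2612.12433, 2026.
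\bibitem{gdn} S.~Yang, J.~Kautz and A.~Hatamizadeh. Gated delta networks: Improving Mamba2 with delta rule. \emph{ICLR}, 2025.
\bibitem{ye} X.~Ye, X.~He, C.~Liao, C.~Wu and P.~Lu. A provable expressiveness hierarchy in hybrid linear-full attention. arXiv:2602.01763, 2026.
\end{thebibliography}

\appendix

\section{Additional Preliminaries}
\label{app:prelim}

\paragraph{Notation.}
We write $e(y)=e^{2\pi iy}$, and $\|\cdot\|$ for the Euclidean or operator norm. For a string $C$ and a probe $U$, the probe $CU$ is the list $CU_1,CU_2,\dots$. If $U$ has size at most $s$, then $CU$ has size at most $s(1+|C|)$. Thresholds on $N$ may depend on $\tau$, $\lambda$ and the sources, but never on the model, $X$, $U$, $H$ or $D$. A $(t,s)$-hidden source is also $(t,s')$-hidden for $s'\leq s$.

\paragraph{Attention arithmetic.}
As in~\cite{eym}, the terms of the softmax numerator and denominator are quantized to $p=O(\log N)$ bits and then accumulated exactly. We use fixed-point numbers. After scaling, each coordinate of these sums is an integer of magnitude at most $N2^p$, whose $j$-th term depends only on $i,c_i,j,c_j$. For large $\lambda$ it is determined by its residue modulo $N^\lambda$, so it costs one read. Subtracting the largest logit, or restricting to the tokens that attain it, costs one further read. Rounding after every addition is itself a recurrence and is not covered by Definition~\ref{def:attention}.

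\paragraph{Retrieval mechanisms.}
Take $\lambda$ large enough that a word holds a score, a position and a token representation, ordered lexicographically. Top-$\kappa$ retrieval is then $\kappa$ maximum reads per head, each excluding the positions already found. A retrieved representation determines the query of its token. Hence the neighbors of a retrieved position $j$ can be found by the same reads restricted to positions up to $j$, and a multi-hop neighborhood of constant size costs constantly many reads. The retrieved entries are kept in the token's state. After that, a \textsc{MuRA} sparse-attention layer is a token-wise map, and a top-$\kappa$ access recurrent layer is an instance of Definition~\ref{def:recurrent}. Every block of~\cite{eym} thus fits the pattern $\R\A\R$.

\paragraph{Harmonic analysis.}
We use the following standard facts~\cite{folland}. The irreducible unitary representations of $\T$ are $z\mapsto e(\xi z)$ for $\xi\in\mathbb Z$. The group $\SO$ has exactly one in each odd dimension. Write $d_\rho$ for the dimension of $\rho$, and define its \emph{frequency} to be $|\xi|$ for $\T$ and $d_\rho$ for $\SO$. For each $r\geq1$, at most two representations have frequency $r$, and each has $d_\rho\leq r$. Schur orthogonality states that
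\begin{equation}\label{eq:schur}
\int|u^*\rho(g)w|^2\,d\mu(g)=\frac{\|u\|^2\|w\|^2}{d_\rho}.
\end{equation}
For a finite complex measure $\nu$, put $\widehat\nu(\rho)=\int\rho\,d\nu$. If $\sum_\rho d_\rho^2\|\widehat\nu(\rho)\|$ is finite, then $\nu$ has density $\sum_\rho d_\rho\operatorname{tr}(\widehat\nu(\rho)\rho(g)^{-1})$. Its total variation norm is therefore at most $\sum_\rho d_\rho^2\|\widehat\nu(\rho)\|$. Finally, the two maps
\begin{equation}\label{eq:maps}
(z_1,z_2,z_3)\mapsto Q_3(z_3)Q_2(z_2)Q_1(z_1),
\qquad
g\mapsto(1+g_{33})/2\bmod1
\end{equation}
carry Haar measure on $\T^3$ to Haar measure on $\SO$, and Haar measure on $\SO$ to Haar measure on $\T$, respectively.

\section{Theorem Proofs}

\subsection{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

\paragraph{Tags.}
The \emph{output tokens} of an expression are its only token at level $0$, its multipliers at a level of type $\A$, and its end token at a level of type $\R$. Each token is an output token of at most one expression. Give the expressions occurring in an instance distinct labels in $[N]$. The tag of a token records:
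\begin{itemize}
\item its role and level, and the levels at which it is the first token of an expression;
\item for a helper following $P_j$, the residue $j\bmod3$ and whether it is the first or second helper;
\item the label $a$ of the expression of which it is an output token, with $a=0$ if there is none;
\item for a multiplier or query, the label $b$ of the expression it refers to, and the number $n$ of output tokens of that expression.
\end{itemize}
There are $O(N^3)$ tags. Each token keeps its tag, its number $x$, the parity of its position, and a register in $[0,1]$ initialized to $x$. This takes constant width. We maintain the invariant that, after stage $\ell$, the registers of the output tokens of each level-$\ell$ expression sum to its value modulo $1$. Registers change only where stated. We first ignore numerical errors.

\paragraph{Attention stage.}
Use keys $(a,a^2,1)$, queries proportional to $(2b,-1,-b^2)$, and registers as values, so that the logits are $-4(a-b)^2\ln N$. The tokens with $a\neq b$ receive total weight at most $N^{-3}$. Up to this error, the head returns the average register of the $n$ tokens with label $b$. Multiplying by $n$ and taking the fractional part gives the value $z$ of that expression. A level-$\ell$ multiplier stores $zx$, and at the last stage the query token outputs $z$.

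\paragraph{Recurrent stage.}
Let $u_i$ be the register of token $i$ if it is an output token at level $\ell-1$, and $0$ otherwise. The first layer has a scalar state, with $k_i=q_i=1$, $\beta_i=2$ and $v_i=(-1)^iu_i/2$. Set $\alpha_i=0$ at the first token of each level-$(\ell-1)$ expression, and $\alpha_i=1$ elsewhere. Then~\eqref{eq:gdn} becomes
\[
(-1)^ih_i=\alpha_i(-1)^{i-1}h_{i-1}+u_i .
\]
The two helpers after $P_j$ therefore obtain $z_j$ as the fractional part of $(-1)^ih_i$.

The second layer has a state in $\mathbb R^3$ and query $e_3$, the third basis vector. A level-$\ell$ start token uses $\alpha_i=0$, $\beta_i=v_i=1$ and $k_i=e_3$, which sets the state to $e_3$. A level-$\ell$ helper uses $\alpha_i=1$, $\beta_i=2$ and $v_i=0$, which reflects the state in $k_i^\perp$. If $Q_j(z_j)$ is a rotation by $\theta$, the first helper takes a fixed unit key perpendicular to its axis, and the second takes that key rotated by $\theta/2$ about the axis. These two reflections compose to $Q_j(z_j)$. All other tokens use $\alpha_i=1$ and $\beta_i=0$. The end token thus reads $g_{33}$, and stores $(1+g_{33})/2\bmod1$. At the last stage this is the output.

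\paragraph{Finite precision.}
Use a grid of spacing at most $N^{-4}$. All quantities have polynomial magnitude, so $O(\log N)$ bits suffice. Fix a shape. By induction on the level, the value of each random subexpression has a density: for type $\A$ because the $z_j$ are almost surely nonzero, and for type $\R$ by~\eqref{eq:maps}. Almost surely, then, no fractional part is taken at an integer and no arccosine is taken at $\pm1$, so every operation that affects the answer is smooth near its exact arguments.

The padding has no effect on the recurrent stages, which are reset, and it contributes $O(N^{-3})$ to attention. The number of remaining operations does not depend on $N$, and each of them, including input rounding, introduces an error of $O(1/N)$. For almost every instance the output error is therefore $O(1/N)$, with a constant depending on the instance. Hence the probability that it exceeds $N^{-1/2}$ tends to $0$. \qed

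\subsection{Basic Properties of Hidden Sources}

\begin{lemma}\label{lem:closure}
\begin{enumerate}
\item[(a)] One uniform token, with its number as the secret, is $(0,s)$-hidden for every $s$.
\item[(b)] A class hidden through layer $t$ remains so after fixed strings are prepended and appended to its sources, and after a measure-preserving map is applied to its secrets.
\item[(c)] If $\cC$ is hidden through layer $t$, then for each fixed $k$ so is the class of sources $(P_1\cdots P_k,(z_1,\dots,z_k))$ formed from independent members of $\cC$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The view at layer $0$ does not depend on $P$, so we may take $K=1$.

(b) A prepended string becomes part of $X$. For an appended string $C$, use a $(t,s(1+|C|))$-hidden source and the probe $CU$. For a measure-preserving map $\pi$, replace $K(P,g)$ by its conditional expectation given $(P,\pi(g))$, where $g\sim\mu$ is independent of $P$.

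(c) Fix $s$. Choose the sources in the order $j=k,\dots,1$. With $C_j=P_{j+1}\cdots P_k$, take $(P_j,z_j)$ to be $(t,s_j)$-hidden for $s_j=k(s+2)(1+|C_j|)$. Given $D\geq N^{1/s}$, let $K_j$ be its kernel for the bound $D^{1/k}\geq N^{1/s_j}$, and let $K=\prod_jK_j(P_j,g_j)$.

Replace $z_1,\dots,z_k$ by $g_1,\dots,g_k$ one at a time. At step $j$, fix $g_1,\dots,g_{j-1}$ and all $P_i$ with $i\neq j$. Apply~\eqref{eq:hidden} with preceding string $XP_1\cdots P_{j-1}$ and probe $C_jU$. The kernels already introduced have product at most $D$ in absolute value, so this step costs at most $D\cdot D^{-s_j/k}\leq D^{-s-1}$. The total is at most $kD^{-s-1}\leq D^{-s}$ for large $N$.
\end{proof}

The next lemma is where we use that the kernel does not depend on the probe.

\begin{lemma}\label{lem:square}
Let $(P,z)$ be $(t,s)$-hidden, let $N$ be large enough, and let $D\geq N^{1/s}$. Suppose that
\[
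F(P,g)=\E_\omega\,H_\omega\bigl(g,V_t(XP;U_\omega)\bigr),
\]
where $\omega$ is independent of $P$, $|H_\omega|\leq1$, and each probe $U_\omega$ has size at most $s/2$. Then
\[
\E_P|F(P,z)|^2\leq D\;\E_P\int|F(P,g)|^2\,d\mu(g)+D^{-s}.
\]
\end{lemma}

\begin{proof}
Write $|F|^2$ as the average of $H_\omega\overline{H_{\omega'}}$ over independent $\omega,\omega'$. For each pair, apply~\eqref{eq:hidden} to the probe that lists the strings of both $U_\omega$ and $U_{\omega'}$. Averaging over pairs shows that $\E_P|F(P,z)|^2$ is within $D^{-s}$ of $\E_P\int K(P,g)|F(P,g)|^2d\mu(g)$. Now use $|K|\leq D$.
\end{proof}

\begin{lemma}\label{lem:fourier}
For all $c\geq0$ and $s\geq1$ there is $B$ with the following property. Let $(P,z)$ be a source with values in $\T$ or $\SO$. Suppose that, for all large enough $N$,
\begin{equation}\label{eq:decay}
\bigl\|\E_P\bigl[\one\{V_t(XP;U)=v\}\,\rho(z)\bigr]\bigr\|\leq N^cr^{-B}
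\end{equation}
for every model, string $X$, probe $U$ of size at most $s$, value $v$, and irreducible $\rho$ of frequency $r\geq N^{1/(4s)}$. Then $(P,z)$ is $(t,s)$-hidden.
\end{lemma}

\begin{proof}
Put $c'=c+\lambda(L+1)s$ and $B=4(c's+s+2)$. Given $D\geq N^{1/s}$, let $r_0=D^{1/4}$ and
\[
K(P,g)=\sum_{\rho\text{ of frequency}<r_0}d_\rho\operatorname{tr}\rho(zg^{-1}),
\]
with the group written multiplicatively. For large $N$ we have $|K|\leq\max(2r_0+1,r_0^3)\leq D$.

For each value $v$ of the view $V$, let $\nu_v$ be the measure $\Pr[z\in\cdot\,,V=v]$ minus the measure with density $\E_P[\one\{V=v\}K(P,\cdot)]$. Its Fourier coefficients vanish at frequencies below $r_0$. At all other frequencies they are the matrices in~\eqref{eq:decay}. Its total variation norm is therefore at most
\[
\sum_{r\geq r_0}2r^2N^cr^{-B}\leq4N^cr_0^{4-B}.
\]
The view takes at most $N^{\lambda(L+1)s}$ values, and $N\leq D^s$. So the left side of~\eqref{eq:hidden} is at most $4N^{c'}D^{1-B/4}\leq4D^{-s-1}\leq D^{-s}$.
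\end{proof}

\subsection{Proof of Lemma~\ref{lem:inner}}
\label{app:inner}

Fix $s$. We choose $k$ at the end. Put $s'=2s(k+1)$. By Lemma~\ref{lem:closure}(c), we can choose the sources so that $P=P_1\cdots P_k$ with secret $z=(z_1,\dots,z_k)$ is $(t,s')$-hidden. Fix a model, a string $X$, a probe $U$ of size at most $s$, and a value $v$. Writing $x$ for the string $x_1\cdots x_k$, put
\[
V=V_{t'}(XPx;U),\qquad Y_x=V_t(XP;xU).
\]

\paragraph{Fixing a transcript.}
All layers strictly between $t$ and $t'$ are recurrent. A \emph{transcript} $\pi$ specifies their hidden states at the last position of $P$. For each token of $U$, it also specifies the state entering layer $t'$, the answer to each read in that layer, and the partial sum or maximum of each read over the positions of $XP$. There are at most $N^{c_0}$ transcripts, where $c_0=\lambda(L+s(2\lambda+1))$ does not depend on $k$. A transcript determines the function $\phi$ and the type of every read made by the probe.

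Let $a_\pi\in\{0,1\}$ indicate that the hidden states in $\pi$ are correct and that its partial answers are correct for these reads. By causality, $a_\pi$ depends only on $P$.

Define $b_\pi\in\{0,1\}$ from $Y_x$ as follows. Starting from the hidden states claimed by $\pi$, compute the states of the tokens of $xU$ up to the input of layer $t'$. Complete each read of the probe by combining its claimed partial answer with the contributions of these tokens. Set $b_\pi=1$ if the resulting states and answers agree with $\pi$ and the resulting view is $v$.

By induction over the reads, $a_\pi=b_\pi=1$ exactly when $\pi$ is the true transcript and $V=v$. Hence
\begin{equation}\label{eq:transcript}
\one\{V=v\}=\sum_\pi a_\pi(P)\,b_\pi(Y_x).
\end{equation}

\paragraph{Bounding each term.}
Let $\xi$ be an integer with $r=|\xi|\geq N^{1/(4s)}$, and define
\[
F(P,g)=\E_x\bigl[b_\pi(Y_x)\,e(\xi\langle g,x\rangle)\bigr],\qquad g\in[0,1)^k .
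\]
For fixed $P$, this is the Fourier transform on $\mathbb R^k$, evaluated at $-\xi g$, of a function of $L^2$ norm at most $1$. Plancherel's theorem gives $\int|F(P,g)|^2dg\leq r^{-k}$. The probes $xU$ have size at most $s'/2$, and $r\geq N^{1/s'}$. By Cauchy--Schwarz and Lemma~\ref{lem:square} with $D=r$,
\[
\bigl|\E_{P,x}[a_\pi(P)b_\pi(Y_x)e(\xi\langle z,x\rangle)]\bigr|^2
\leq\E_P|F(P,z)|^2
\leq r^{1-k}+r^{-s'}\leq2r^{1-k}.
\]
Summing over $\pi$ in~\eqref{eq:transcript} yields
\[
\bigl|\E[\one\{V=v\}\,e(\xi\langle z,x\rangle)]\bigr|\leq N^{c_0+1}r^{-(k-1)/2}.
\]
Let $B$ be given by Lemma~\ref{lem:fourier} for $c_0+1$ and $s$, and take $k\geq2B+1$. The new source is then $(t',s)$-hidden. \qed

\subsection{Proof of Lemma~\ref{lem:product}}
\label{app:product}

Fix $s$ and put $c_0=2\lambda^2s$. Let $B$ be given by Lemma~\ref{lem:fourier} for $c_0+1$ and $s$, and take $k\geq4B$. Choose the sources in the order $j=k,\dots,1$. With $C_j=P_{j+1}\cdots P_k$, take $(P_j,z_j)$ to be $(t,s_j)$-hidden for
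\[
s_j=k+8s(1+|C_j|).
\]
Fix a model, a string $X$, a probe $U$ of size at most $s$, and a value $v$ of $V=V_{t+1}(XP_1\cdots P_k;U)$.

\paragraph{Factoring the attention layer.}
The probe makes at most $\lambda s$ reads in layer $t+1$, so there are at most $N^{\lambda^2s}$ possible lists of answers. Fix a list that is consistent with $v$. Together with $v$, it determines the function $\phi$ and the type of each read. The event that $V=v$ and that these are the true answers is the intersection of two kinds of events: each probe token has the states prescribed by $v$ through layer $t$, and each of these fixed reads returns its prescribed answer $a$. For the second kind,
\begin{align*}
\one\Bigl\{\sum_j\phi(j,c_j)\equiv a\bmod N^\lambda\Bigr\}
&=\frac1{N^\lambda}\sum_{y\in W}e\Bigl(-\frac{ya}{N^\lambda}\Bigr)\prod_je\Bigl(\frac{y\,\phi(j,c_j)}{N^\lambda}\Bigr),\\
\one\Bigl\{\max_j\phi(j,c_j)=a\Bigr\}
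&=\prod_j\one\{\phi(j,c_j)\leq a\}-\prod_j\one\{\phi(j,c_j)<a\}.
\end{align*}
Multiplying out and summing over lists expresses $\one\{V=v\}$ as a linear combination of products with one factor per token. Each factor has modulus at most $1$ and depends only on the states of its token through layer $t$. The coefficients have total absolute value at most $N^{\lambda^2s}2^{\lambda s}\leq N^{c_0}$.

Consider one such product. The factors from $X$ are constants, and we absorb them into the coefficient. Let $\psi_j$ be the product of the factors from $P_j$, and include the factors from the probe in $\psi_k$. Then $|\psi_j|\leq1$, and by causality $\psi_j$ depends only on $P_1,\dots,P_j$. Moreover, $\psi_{j+1}\cdots\psi_k$ is a function of the view
\begin{equation}\label{eq:laterview}
V_t(XP_1\cdots P_j;\,C_jU).
\end{equation}

\paragraph{Integrating out one source at a time.}
Let $\rho$ be irreducible of dimension $r\geq N^{1/(4s)}$, and let $u$ be a unit vector. Define row vectors $\Phi_{k+1}=u^*$ and
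\[
\Phi_j(P_1,\dots,P_{j-1})
=\E_{P_j,\dots,P_k}\bigl[\psi_j\cdots\psi_k\;u^*\rho(z_k\cdots z_j)\bigr]
=\E_{P_j}\bigl[\psi_j\,\Phi_{j+1}\,\rho(z_j)\bigr].
\]
Let $\Gamma_j$ be the supremum of $\|\Phi_j\|^2$ over its arguments. We claim that
\begin{equation}\label{eq:contract}
\Gamma_j\leq r^{-1/2}\,\Gamma_{j+1}+r^{-k/2}.
\end{equation}
Fix $P_1,\dots,P_{j-1}$ and a unit vector $w$ with $|\Phi_jw|=\|\Phi_j\|$. Put
\[
F(P_j,g)=\Phi_{j+1}\,\rho(g)\,w
=\E_{C_j}\bigl[\psi_{j+1}\cdots\psi_k\;u^*\rho(z_k\cdots z_{j+1})\,\rho(g)\,w\bigr].
\]
Since $|\psi_j|\leq1$, Cauchy--Schwarz gives $\|\Phi_j\|^2\leq\E_{P_j}|F(P_j,z_j)|^2$. Once $C_j$ is fixed, so are $z_{j+1},\dots,z_k$. The expression in brackets is then a function of $g$ and the view~\eqref{eq:laterview}, of modulus at most $1$. The probe $C_jU$ has size at most $s_j/2$, and $\sqrt r\geq N^{1/s_j}$. So Lemma~\ref{lem:square} applies with $\omega=C_j$, preceding string $XP_1\cdots P_{j-1}$, and $D=\sqrt r$. Together with~\eqref{eq:schur} it gives
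\[
\|\Phi_j\|^2
\leq\sqrt r\;\E_{P_j}\int|\Phi_{j+1}\rho(g)w|^2d\mu(g)+r^{-s_j/2}
=r^{-1/2}\,\E_{P_j}\|\Phi_{j+1}\|^2+r^{-s_j/2}.
\]
As $s_j\geq k$, this proves~\eqref{eq:contract}.

Since $\Gamma_{k+1}=1$, iterating~\eqref{eq:contract} gives $\Gamma_1\leq(k+1)r^{-k/2}$. This holds for every unit vector $u$ and every product in the expansion. Hence, for large $N$,
\[
\bigl\|\E[\one\{V=v\}\,\rho(z_k\cdots z_1)]\bigr\|
\leq N^{c_0}\sqrt{k+1}\;r^{-k/4}\leq N^{c_0+1}r^{-B}.
\]
By Lemma~\ref{lem:fourier}, the new source is $(t+1,s)$-hidden. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\paragraph{Greedy matching.}
Let $i_0=0$, and let $i_\ell$ be the first layer of type $\sigma_\ell$ after layer $i_{\ell-1}$. Since $\sigma$ is not a subsequence of $\tau$, some $i_\ell$ does not exist. If this first happens at $\ell<m$, append identity layers of types $\sigma_\ell,\dots,\sigma_{m-1}$ to the model. We may therefore assume that $i_1,\dots,i_{m-1}$ exist and that $i_m$ does not.

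Put $t_0=0$. For $1\leq\ell<m$, put $t_\ell=i_\ell$ if $\sigma_\ell=\A$, and $t_\ell=i_\ell-1$ if $\sigma_\ell=\R$. In the second case layer $i_\ell$ is recurrent and $\sigma_{\ell+1}=\A$. So in all cases $i_{\ell+1}$, when it exists, is the first layer of type $\sigma_{\ell+1}$ after $t_\ell$. Also, no layer after $t_{m-1}$ has type $\sigma_m$.

\paragraph{Induction on the level.}
Let $\cC_\ell$ be the class of random expressions of level $\ell$, of all shapes, with their values as secrets. We show that $\cC_\ell$ is hidden through layer $t_\ell$ for $0\leq\ell<m$. The case $\ell=0$ is Lemma~\ref{lem:closure}(a). If $\sigma_\ell=\A$, the inductive step is Lemma~\ref{lem:inner}.

Suppose that $\sigma_\ell=\R$. Let $\mathcal D$ be the class of strings consisting of $3k$ independent members of $\cC_{\ell-1}$, for any $k$, with two helpers after each. Their secret is $Q_{3k}(z_{3k})\cdots Q_1(z_1)$. By Lemma~\ref{lem:closure}(b,c) and~\eqref{eq:maps}, the members with $k=1$ already show that $\mathcal D$ is hidden through layer $t_{\ell-1}$. The class $\mathcal D$ is closed under the operation of Lemma~\ref{lem:product}, and the layers $t_{\ell-1}+1,\dots,i_\ell-1$ are all attention layers. Applying that lemma once for each of them shows that $\mathcal D$ is hidden through layer $i_\ell-1=t_\ell$. Adding the start and end tokens and applying the second map in~\eqref{eq:maps} turns $\mathcal D$ into $\cC_\ell$, so Lemma~\ref{lem:closure}(b) completes the step.

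In the two remaining cases, $X$ is the padding and $\eta=N^{-\eps}$.

\paragraph{The case $\sigma_m=\R$.}
All layers after $t_{m-1}$ are attention layers. The argument just given shows that the class of level-$m$ expressions with their end token removed is hidden through layer $L$. Choose an $(L,s)$-hidden member with $s\geq2/\eps$, and let the probe be the end token. The model's output is a function $o(V)$ of the view. Apply~\eqref{eq:hidden} with $D=N^{\eps/2}$ and $H(g,V)=\one\{|g-o(V)|\leq\eta\}$. The probability of success is at most $2\eta D+D^{-s}$, which is below $\eps$ for large $N$.

\paragraph{The case $\sigma_m=\A$.}
All layers after $t_{m-1}$ are recurrent. Choose $k$ with $\eps^2k/2>\lambda L+1$. By Lemma~\ref{lem:closure}(c), there are $k$ members of $\cC_{m-1}$ whose concatenation $P$, with secret $(z_1,\dots,z_k)$, is $(t_{m-1},k)$-hidden. Represent the query $j$ by the number $(j-1)/k$, from which the embedding recovers its tag. Let the probe list all $k$ queries, and let $V$ be its view through layer $t_{m-1}$.

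Let $h$ list the hidden states of the remaining layers at the last position of $P$. It takes at most $N^{\lambda L}$ values, and the output on query $j$ is a function $o_j(h,V)$. For a fixed value $h'$, let $H_{h'}(g,V)$ indicate that $|g_j-o_j(h',V)|\leq\eta$ for at least $\eps k/2$ indices $j$. For large $N$, its integral over $g$ is at most $2^k(2\eta)^{\eps k/2}$. Apply~\eqref{eq:hidden} with $D=N$ and sum over $h'$. The probability over $P$ that the model succeeds on at least $\eps k/2$ queries is at most
\[
N^{\lambda L}\Bigl(N\cdot2^k(2\eta)^{\eps k/2}+N^{-k}\Bigr)=o(1).
\]
On a uniform query, the model therefore succeeds with probability at most $\eps/2+o(1)$, which is below $\eps$ for large $N$. \qed

\end{document}
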